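# Descent Conjugate Gradient Methods for Smooth and Nonsmooth Vector Optimization: Convergence Rates and a Lower Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yahaya, Arzuka and Isyaku modified the Fletcher–Reeves (FR), conjugate descent (CD) and Dai–Yuan (DY) directions for vector optimization. Their aims were sufficient descent under any line search, and global convergence for Lipschitz Jacobians and strong Wolfe steps. We replace their correction by a projection, which gives sufficient descent for every nonnegative parameter. Suppose that the objective is bounded below. If the Jacobian is uniformly continuous, the scheme converges globally with standard Wolfe or Armijo steps. With standard Wolfe steps, one truncated FR parameter, free of problem constants, gives two rates for the best of $N$ iterates. The steepest descent measure is $O(N^{-1/2})$ if the Jacobian is Lipschitz. The Goldstein measure of each fixed radius is $O(N^{-1/3})$ if only the objective is Lipschitz. For worst-case Wolfe steps, no choice of parameters in the scheme improves the exponent $1/3$. These bounds count line searches, not function evaluations. For Wolfe steps we also determine which prescribed dampings of FR preserve convergence on all Lipschitz problems, and we give a restart rule under which every accumulation point is critical.

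**MSC:** 90C29; 90C52; 90C26; 49J52

**Keywords:** Conjugate gradient method; sufficient descent condition; vector optimization; nonsmooth optimization; iteration complexity

## 1. Introduction

Lucambio Pérez and Prudente [17] brought nonlinear conjugate gradient (CG) methods to vector optimization problems (VOPs). Like the steepest descent method of Drummond and Svaiter [8], these methods store little and need no weights for the objectives.

We study the problem

$$\operatorname{Minimize}_Q\ F(z),\qquad z\in\mathbb R^n, \tag{1.1}$$

where $F:\mathbb R^n\to\mathbb R^m$ is locally Lipschitz. The cone $Q\subset\mathbb R^m$ is closed, convex and pointed, has nonempty interior, and need not be finitely generated. We write $a\preccurlyeq_Q b$ if $b-a\in Q$.

Fix a compact set $C$ of unit vectors such that $\operatorname{cone}(\operatorname{conv}C)$ is the positive polar cone of $Q$. With $\partial F$ denoting Clarke's generalized Jacobian, put

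$$G(z):=\operatorname{conv}\{A^Tp\mid A\in\partial F(z),\ p\in C\},\qquad \psi(z,d):=\max_{g\in G(z)}\langle g,d\rangle. \tag{1.2}$$

The steepest descent direction $u(z)$ is the negative of the shortest vector in $G(z)$. It satisfies $\psi(z,u(z))=-\|u(z)\|^2$. If $F\in C^1$, then $\partial F(z)$ consists of the Jacobian $JF(z)$, and $\psi$ and $u$ are the usual objects of [8, 17, 21].

**Definition 1.1.** A vector $d$ is a *$Q$-descent direction* at $z$ if $\psi(z,d)<0$. The point $z$ is *$Q$-critical* if it has no such direction, that is, if $0\in G(z)$.

**Definition 1.2.** The *sufficient descent condition* (SDC) with constant $c>0$ is the inequality $\psi(z,d)\le c\,\psi(z,u(z))$.

A CG method sets $z_{k+1}=z_k+\alpha_kd_k$ and builds $d_k$ from $d_{k-1}$ and a parameter $\beta_k$. With $a_k:=\|u(z_k)\|^2$, the parameters of interest are

$$\beta_k^{FR}=\frac{a_k}{a_{k-1}},\qquad \beta_k^{CD}=\frac{a_k}{-\psi(z_{k-1},d_{k-1})},\qquad \beta_k^{DY}=\frac{a_k}{\psi(z_k,d_{k-1})-\psi(z_{k-1},d_{k-1})}. \tag{1.3}$$

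Following the scalar method of Zhang, Zhou and Li [23], Yahaya, Arzuka and Isyaku [21] used these parameters in the direction

$$d_k=\ell_ku(z_k)+\beta_kd_{k-1},\qquad \ell_k=1+\beta_k\,\psi(z_k,d_{k-1})/a_k. \tag{1.4}$$

They state that (1.4) satisfies the SDC regardless of the line search. Their Theorems 3.4–3.6 state that

$$\liminf_{k\to\infty}\|u(z_k)\|=0 \tag{1.5}$$

for a finitely generated cone, a Lipschitz Jacobian and strong Wolfe steps, under a lower bound on the objective values. Section 4 shows that the descent statement and the DY theorem do not hold in that generality. An improvement of these results therefore has to change (1.4).

In 2026, Lucambio Pérez and Prudente [18] analyzed the unmodified direction $u(z_k)+\beta_kd_{k-1}$ for general cones and Lipschitz Jacobians. They proved (1.5) for DY with strong Wolfe steps, and for FR with an additional upper bound in the curvature condition. They also showed that both methods can fail with standard Wolfe steps. Other directions with guaranteed descent for smooth VOPs appear in [3, 9, 16]. CG methods for objectives that are finite maxima of smooth functions appear in [14].

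For nonsmooth scalar problems, conjugate subgradient methods go back to Wolfe [20]; see [4] for a semismooth version. Gebken and Peitz [11] treat locally Lipschitz multiobjective problems by approximating Goldstein's subdifferential [12] of a given radius $\delta$. For $m=1$, randomized methods of this kind reach accuracy $\varepsilon$ at a cost of order $\delta^{-1}\varepsilon^{-3}$ [22].

We take $d_k$ to be the projection of $\beta_kd_{k-1}$ onto a set of sufficient descent directions. Under a lower bound on the objective values, we prove the following.

1. If $JF$ is uniformly continuous on the initial level set, then (1.5) holds for all $\beta_k\ge0$, with standard Wolfe or Armijo steps (Theorem 3.7).
2. With standard Wolfe steps, the undamped FR and CD versions converge in Goldstein's sense on Lipschitz problems. A prescribed damping of FR keeps this guarantee if and only if an explicit sequence $\{b_k\}$ is unbounded (Theorem 3.8 and Remark 4.2).
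3. Our main result concerns one truncated FR parameter with standard Wolfe steps. For the best of $N$ iterates, it gives $\|u\|=O(N^{-1/2})$ when $JF$ is Lipschitz. When only $F$ is Lipschitz, it gives a Goldstein measure $O(N^{-1/3})$ for every radius at once (Corollary 3.10). For worst-case Wolfe steps, the exponent $1/3$ is optimal within the scheme (Theorem 4.1).
4. With standard Wolfe steps and a restart rule, every accumulation point is $Q$-critical. If $JF$ is uniformly continuous on the initial level set, the lower limit in (1.5) becomes a limit (Theorem 3.11).

Several ingredients have precedents. For $m=1$, a least-change choice of the direction is used by Neumaier, Kimiaei and Azmi [19]. Projections of the memory term are used with the Polak–Ribière–Polyak parameter in [3, 5], and a truncation related to ours is used in [15]. Our estimates combine the Fejér argument for linear inequalities [1] with a moving comparison vector. The latter, together with a cap on the length of the direction, is in the spirit of [7]. Restarting by distance travelled is an idea of [20].

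Section 2 collects the tools. Section 3 presents the scheme and its analysis. Section 4 contains the lower bound and the examples, and Section 5 has closing remarks.

## 2. Preliminaries

Fix a starting point $z_1$ and a vector $e$ with $0<\langle p,e\rangle\le1$ for all $p\in C$. Then $e\in\operatorname{int}Q$. Put

$$\mathcal L:=\{z\mid F(z)\preccurlyeq_QF(z_1)\},\qquad K(z):=\{w\mid\psi(z,w)\le-1\}.$$

The set $K(z)$ is closed and convex, and it is nonempty exactly when $z$ is not $Q$-critical.

**Lemma 2.1** ([6, Propositions 2.6.2 and 2.6.5]). *The map $\partial F$ has nonempty compact convex values, is locally bounded and has closed graph. Moreover, $F(y)-F(x)$ lies in the convex hull of the vectors $A(y-x)$ with $A\in\partial F(z)$ and $z\in[x,y]$.*

It follows that $G$ is locally bounded with closed graph, that $\psi(\cdot,d)$ is upper semicontinuous, and that

$$\langle p,F(y)-F(x)\rangle\le\sup_{z\in[x,y]}\psi(z,y-x)\qquad\text{for all }p\in C. \tag{2.1}$$

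For nonsmooth $F$, the norm $\|u(z)\|$ need not be small near a critical point, as $F(z)=|z|$ shows. We therefore use a measure of Goldstein type [11, 12].

**Definition 2.2.** For $z\in\mathcal L$ and $\delta\ge0$, let $\chi_\delta(z)$ be the distance from the origin to the compact set

$$\operatorname{conv}\bigcup\{G(y)\mid y\in\mathcal L,\ \|y-z\|\le\delta\}.$$

Thus $\chi_0(z)=\|u(z)\|$, and $\chi_\delta(z)$ is nonincreasing in $\delta$. The usual definition omits the restriction $y\in\mathcal L$ and gives a number that is no larger, so our upper bounds apply to it too.

**Lemma 2.3.** *Let $z\in\mathcal L$.*

*(a) For $\varepsilon>0$, we have $\chi_\delta(z)\ge\varepsilon$ if and only if some $w$ with $\|w\|\le1/\varepsilon$ lies in $K(y)$ for all $y\in\mathcal L$ with $\|y-z\|\le\delta$. If $u(z)\ne0$, the shortest vector of $K(z)$ is $u(z)/\|u(z)\|^2$.*

*(b) If $z$ is not $Q$-critical, there are $\delta,\varepsilon>0$ such that $\chi_\delta(y)\ge\varepsilon$ for all $y\in\mathcal L$ with $\|y-z\|\le\delta$.*

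*(c) If $F\in C^1$ and $\|JF(y)-JF(z)\|\le\eta$ for all $y\in\mathcal L$ with $\|y-z\|\le\delta$, then $\chi_\delta(z)\ge\|u(z)\|-\eta$.*

*Proof.* Let $S$ be the set in Definition 2.2, and let $g^*$ be its shortest vector.

(a) We have $\langle g,g^*\rangle\ge\|g^*\|^2$ on $S$. If $\|g^*\|\ge\varepsilon$, take $w=-g^*/\|g^*\|^2$. Conversely, if $\langle g,w\rangle\le-1$ on $S$, then $\|g^*\|\|w\|\ge1$. The case $\delta=0$ gives the last assertion.

(b) Choose $w$ with $\psi(z,w)<-1$. By upper semicontinuity, $\psi(\cdot,w)\le-1$ on a ball of some radius $2\delta>0$ about $z$. Now apply (a).

(c) Every point of $S$ is within distance $\eta$ of the convex set $G(z)$. ∎

**Definition 2.4.** Let $0<\rho<\sigma<1$, and let $d$ be a $Q$-descent direction at $z$. As in [17], $\alpha>0$ is a (standard) *Wolfe step* if

$$F(z+\alpha d)\preccurlyeq_QF(z)+\rho\alpha\psi(z,d)e, \tag{2.2}$$

$$\psi(z+\alpha d,d)\ge\sigma\psi(z,d). \tag{2.3}$$

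It is a *strong Wolfe step* if in addition $\psi(z+\alpha d,d)\le-\sigma\psi(z,d)$. The *Armijo step* is the largest $\alpha\in\{1,\frac12,\frac14,\dots\}$ satisfying (2.2).

**Lemma 2.5.** *If $D$ is the projection of $Y$ onto a closed convex set containing $w$, then*

$$\|D-w\|^2+\|D-Y\|^2\le\|Y-w\|^2\qquad\text{and}\qquad\|D\|^2\le\|Y\|^2+\|w\|^2.$$

*Proof.* The projection satisfies $\langle D-Y,D-w\rangle\le0$, which is equivalent to the first inequality. It also gives

$$\|D\|^2-\|Y\|^2=2\langle D-Y,D\rangle-\|D-Y\|^2\le2\langle D-Y,w\rangle-\|D-Y\|^2\le\|w\|^2.\qquad∎$$

## 3. Convergence analysis

**Assumption 1.** The number $\Delta:=\sup\{t\ge0\mid F(z)\preccurlyeq_QF(z_1)-te\text{ for some }z\}$ is finite.

**Assumption 2.** There is $M>0$ such that $\|g\|\le M$ for all $g\in G(z_k)$ and all iterates $z_k$. In this case we write $\kappa:=M^2/(1-\sigma)^2$.

Assumption 1 is in force throughout this section. It follows from the hypothesis of [18, 21] that nonincreasing sequences in $F(\mathcal L)$ are bounded below. Indeed, if $\Delta=\infty$, then $e\in\operatorname{int}Q$ allows us to choose $y_j\in\mathcal L$ with $F(y_{j+1})\preccurlyeq_QF(y_j)-e$ for all $j$.

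Assumption 2 is used only where stated. It holds if $F$ is $M$-Lipschitz, and it holds for some $M$ if the iterates are bounded.

**Lemma 3.1.** *Let $z\in\mathcal L$ and $\psi(z,d)<-c<0$. Let $\bar\alpha$ be the supremum of the numbers $\alpha\ge0$ such that*

$$F(z+\alpha'd)\preccurlyeq_QF(z)-c\alpha'e\qquad\text{for all }\alpha'\in[0,\alpha].$$

*Then $0<\bar\alpha<\infty$, the inequality holds at $\bar\alpha$, and $\psi(z+\bar\alpha d,d)\ge-c$.*

*Proof.* Suppose that $\psi(y,d)<-c$. By upper semicontinuity and (2.1), for all small $\alpha>0$ and all $p\in C$,

$$\langle p,F(y+\alpha d)-F(y)\rangle\le-c\alpha\le-c\alpha\langle p,e\rangle.$$

That is, $F(y+\alpha d)\preccurlyeq_QF(y)-c\alpha e$. Taking $y=z$ gives $\bar\alpha>0$. Assumption 1 gives $c\bar\alpha\le\Delta$, and the inequality holds at $\bar\alpha$ because $Q$ is closed. If $\psi(z+\bar\alpha d,d)<-c$, then taking $y=z+\bar\alpha d$ contradicts the definition of $\bar\alpha$. ∎

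With $c=-\rho\psi(z,d)$, the lemma shows that Wolfe steps and Armijo steps exist. For $F\in C^1$, compare [18, Proposition 2.3].

> **Algorithm 1: Projected descent CG scheme**
>
> **Step 0.** Choose $0<\rho<\sigma<1$. Set $d_0=0$, $\tau_0=0$, $\beta_1=0$ and $k=1$.
>
> **Step 1.** Compute $a_k=\|u(z_k)\|^2$. If $a_k=0$, stop.
>
> **Step 2.** If $k\ge2$, choose $\beta_k\ge0$. Set $\tau_k=\max\{a_k,\beta_k\tau_{k-1}\}$ and
> $$d_k=\operatorname{argmin}\{\|d-\beta_kd_{k-1}\|\mid\psi(z_k,d)\le-\tau_k\}. \tag{3.1}$$
>
> **Step 3.** Compute a Wolfe step or the Armijo step $\alpha_k$.
>
> **Step 4.** Set $z_{k+1}=z_k+\alpha_kd_k$, increase $k$ by one, and return to Step 1.

**Remark 3.2.**

- Since $\tau_k\ge a_k$, the SDC holds with $c=1$ for every line search. Lemma 2.3(a) gives $d_1=u(z_1)$.
- For $F\in C^1$, $Q=\mathbb R^m_+$ and $C$ the canonical basis, (3.1) is a quadratic program with $m$ linear constraints, as is the problem defining $u(z_k)$.
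- For $F\in C^1$, $m=1$ and $\tau_k=a_k$, the direction (3.1) is (1.4) with $\ell_k$ replaced by $\max\{\ell_k,0\}$.
- The numbers $\tau_k$ satisfy by construction the conditions imposed on the auxiliary sequence in [18, Theorem 4.3].

From now on we suppose that the algorithm does not stop. Put $D_0=0$ and

$$D_k:=\frac{d_k}{\tau_k},\qquad t_k:=\alpha_k\tau_k,\qquad\theta_k:=\frac{\beta_k\tau_{k-1}}{\tau_k}\in[0,1],\qquad Y_k:=\theta_kD_{k-1}.$$

With $P$ denoting projection, the iteration becomes

$$D_k=P_{K(z_k)}(Y_k),\qquad z_{k+1}=z_k+t_kD_k. \tag{3.2}$$

Condition (2.2) gives $F(z_{k+1})\preccurlyeq_QF(z_k)-\rho t_ke$. Hence

$$z_k\in\mathcal L\ \text{ for all }k,\qquad\sum_{k\ge1}t_k\le\Delta/\rho. \tag{3.3}$$

We measure the length of the method's memory by

$$b_1:=1,\qquad b_k:=1+\theta_kb_{k-1}. \tag{3.4}$$

**Lemma 3.3.** *With Wolfe steps, $\psi(z_k,Y_k)\ge-\sigma$ and $\psi(z_k,D_k)=-1$ for all $k$. If Assumption 2 also holds, then $\|D_k-Y_k\|^2\ge1/\kappa$.*

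*Proof.* The first inequality holds for $k=1$ because $Y_1=0$. If it holds for $k$, then $Y_k\notin K(z_k)$. So $D_k$ lies on the boundary of $K(z_k)$, and $\psi(z_k,D_k)=-1$. By (2.3), $\psi(z_{k+1},Y_{k+1})\ge-\theta_{k+1}\sigma\ge-\sigma$, which completes the induction. Finally,

$$1-\sigma\le\psi(z_k,Y_k)-\psi(z_k,D_k)\le M\|D_k-Y_k\|.\qquad∎$$

**Remark 3.4.** If $\beta_k\le\beta_k^{FR}$ for all $k\ge2$, then $\tau_k=a_k$ and $\theta_k=\beta_k/\beta_k^{FR}$. In particular, FR has $b_k=k$. With Wolfe steps, Lemma 3.3 shows that the CD and FR versions coincide, and that $\beta_k^{DY}>0$. One may also run DY with $\tau_k=\beta_k^{DY}\tau_{k-1}$ for $k\ge2$, instead of the maximum in Step 2. Then $\theta_k=1$, so by (3.2) this variant has the same admissible Wolfe iterates as FR.

The next two lemmas replace the Zoutendijk condition. The first constructs descent directions that vary slowly along the iterates, even though $K(z)$ may be discontinuous in $z$.

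**Lemma 3.5.** *Let $\delta,\varepsilon>0$, and suppose that $\chi_\delta(z_k)\ge\varepsilon$ for $1\le k\le N$. Then there are $W_k\in K(z_k)$, $1\le k\le N$, with $\|W_k\|\le1/\varepsilon$ and*

$$\|W_{k+1}-W_k\|\le\frac{2t_k\|D_k\|}{\delta\varepsilon}\qquad(1\le k<N).$$

*Proof.* Let $w_i$ be the vector that Lemma 2.3(a) provides at $z_i$, and let $\lambda_k:=\sum_{i<k}\|z_{i+1}-z_i\|$. For real $\lambda\le\lambda_N$, put $w(\lambda):=w_i$, where $i$ is the least index with $\lambda_i\ge\lambda$. Define

$$W_k:=\frac1\delta\int_{\lambda_k-\delta}^{\lambda_k}w(\lambda)\,d\lambda.$$

If the index $i$ occurs in this integral, then $i\le k$ and $\|z_k-z_i\|\le\lambda_k-\lambda_i\le\delta$. Hence $w_i\in K(z_k)$. By convexity, $W_k\in K(z_k)$ and $\|W_k\|\le1/\varepsilon$.

The vector $\delta(W_{k+1}-W_k)$ is the difference of two integrals of $w$ over intervals of length $\lambda_{k+1}-\lambda_k=t_k\|D_k\|$. This gives the last estimate. ∎

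**Lemma 3.6.** *Under the hypothesis of Lemma 3.5, let $s\ge0$ satisfy $\|D_k-Y_k\|^2\ge s$ for $1\le k\le N$. Then*

$$\tfrac12\|D_N\|^2+s\,b_N\le\frac2{\varepsilon^2}\exp\Big(\frac{8\Delta}{\rho\delta\varepsilon}\Big).$$

*Proof.* Put

$$A_k:=\|D_k\|^2-2\langle D_k,W_k\rangle,\qquad E_k:=\|Y_k\|^2-2\langle Y_k,W_k\rangle.$$

The first inequality of Lemma 2.5, with $w=W_k$, gives

$$A_k+s\le E_k. \tag{3.5}$$

Let $U_k:=A_k+sb_k+2/\varepsilon^2$. Since $2\langle D_k,W_k\rangle\le\frac12\|D_k\|^2+2\|W_k\|^2$, we have

$$U_k\ge\tfrac12\|D_k\|^2+sb_k. \tag{3.6}$$

As $E_1=0$, (3.5) gives $U_1\le2/\varepsilon^2$. For $k\ge2$, the inequality $\theta_k^2\le\theta_k$, Lemma 3.5 and (3.6) give

$$E_k\le\theta_k\big(\|D_{k-1}\|^2-2\langle D_{k-1},W_k\rangle\big)\le\theta_k\Big(A_{k-1}+\frac{4t_{k-1}\|D_{k-1}\|^2}{\delta\varepsilon}\Big)\le\theta_k\Big(A_{k-1}+\frac{8t_{k-1}}{\delta\varepsilon}U_{k-1}\Big).$$

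Combining this with (3.4) and (3.5), we obtain

$$U_k\le\theta_k\Big(1+\frac{8t_{k-1}}{\delta\varepsilon}\Big)U_{k-1}+(1-\theta_k)\frac2{\varepsilon^2}.$$

By induction, $U_k\le\frac{2}{\varepsilon^2}\exp\big(\frac8{\delta\varepsilon}\sum_{i<k}t_i\big)$. Now use (3.3) and (3.6). ∎

We begin with the direct counterpart of Theorems 3.4–3.6 of [21]. It covers all three parameters in (1.3). With Armijo steps, $\beta_k^{DY}$ is replaced by $0$ whenever its denominator is not positive.

**Theorem 3.7.** *Suppose that Assumption 1 holds and $F\in C^1$. Let Algorithm 1 use any $\beta_k\ge0$, with Wolfe or Armijo steps. If $JF$ is uniformly continuous on $\mathcal L$, or if $\{z_k\}$ is bounded, then*

$$\liminf_{k\to\infty}\|u(z_k)\|=0.$$

*Proof.* In both cases $JF$ is uniformly continuous on $\{y\in\mathcal L\mid\inf_k\|y-z_k\|\le1\}$. Suppose that $\|u(z_k)\|\ge2\varepsilon>0$ for all $k$. By Lemma 2.3(c), there is $\delta\in(0,1]$ with $\chi_\delta(z_k)\ge\varepsilon$ for all $k$. Lemma 3.6 with $s=0$ shows that $\{D_k\}$ is bounded.

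By (3.3), $t_k\to0$. Therefore $\|z_{k+1}-z_k\|\to0$ and $\alpha_k\le t_k/(4\varepsilon^2)\to0$.

For large $k$ there is $y_k\in\mathcal L$ with

$$\|y_k-z_k\|\le2\|z_{k+1}-z_k\|,\qquad\psi(y_k,D_k)\ge\sigma\psi(z_k,D_k).$$

For a Wolfe step, take $y_k=z_{k+1}$. For an Armijo step $\alpha_k<1$, the step $2\alpha_k$ violates (2.2). Lemma 3.1 with $c=-\rho\psi(z_k,d_k)$ then gives $\bar\alpha<2\alpha_k$, and $y_k=z_k+\bar\alpha d_k$ works because $\rho<\sigma$.

Since $\psi(z_k,D_k)\le-1$, it follows that

$$1-\sigma\le\psi(y_k,D_k)-\psi(z_k,D_k)\le\|JF(y_k)-JF(z_k)\|\,\|D_k\|\to0,$$

which is impossible. ∎

We next drop differentiability.

**Theorem 3.8.** *Suppose that Assumptions 1 and 2 hold and that Algorithm 1 uses Wolfe steps. If $\delta,\varepsilon>0$ and $\chi_\delta(z_k)\ge\varepsilon$ for $1\le k\le N$, then*

$$b_N\le\frac{2\kappa}{\varepsilon^2}\exp\Big(\frac{8\Delta}{\rho\delta\varepsilon}\Big). \tag{3.7}$$

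*Suppose further that $\sup_kb_k=\infty$, as is the case for FR and CD. Then $\liminf_k\chi_\delta(z_k)=0$ for every $\delta>0$. If in addition $\{z_k\}$ is bounded, it has a $Q$-critical accumulation point.*

*Proof.* Lemmas 3.3 and 3.6, with $s=1/\kappa$, give (3.7).

Suppose that $\liminf_k\chi_\delta(z_k)>0$. Apply Lemma 2.3(b) to finitely many initial iterates and decrease $\delta$, so that $\inf_k\chi_\delta(z_k)>0$. Then (3.7) bounds $\{b_k\}$, a contradiction.

We can therefore choose $k_1<k_2<\cdots$ with $\chi_{1/i}(z_{k_i})\le1/i$. By Lemma 2.3(b), every accumulation point of $\{z_{k_i}\}$ is $Q$-critical. ∎

For FR, (3.7) is an exponential bound on $N$. It becomes polynomial after a truncation. Given $0<R_1\le R_2\le\cdots$, let

$$\beta_k=\min\Big\{\beta_k^{FR},\ \frac{R_k\|u(z_k)\|^2}{\|d_{k-1}\|}\Big\},\qquad k\ge2. \tag{3.8}$$

**Theorem 3.9.** *Suppose that Assumption 1 holds and that Algorithm 1 uses (3.8) and Wolfe steps. Let $\delta,\varepsilon>0$.*

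*(a) Suppose that Assumption 2 holds, that $\chi_\delta(z_k)\ge\varepsilon$ for $1\le k\le N$, and that $R_j\ge1/\varepsilon$ for some $j\le N$. Then*

$$N-j+1\le\kappa R_N^2\Big(4+\frac{6\Delta}{\rho\delta\varepsilon}\Big). \tag{3.9}$$

*(b) Suppose that $F\in C^1$, that $JF$ is $L$-Lipschitz on $\mathcal L$, and that $\|u(z_k)\|\ge\varepsilon$ for $1\le k\le N$. Then*

$$N\le\Lambda\,(R_N^2+\varepsilon^{-2}),\qquad\text{where }\Lambda:=\frac{L\Delta}{\rho(1-\sigma)}. \tag{3.10}$$

*Proof.* By Remark 3.4, $\theta_k=\min\{1,R_k/\|D_{k-1}\|\}$ for $k\ge2$. So $Y_k$ is the projection of $D_{k-1}$ onto the ball of radius $R_k$ about the origin. Write $R=R_N$. In both cases $\|u(z_k)\|\ge\varepsilon$, so Lemmas 2.3(a) and 2.5 give

$$\|D_k\|^2\le R^2+\varepsilon^{-2}\qquad(k\le N). \tag{3.11}$$

(a) Here $1/\varepsilon\le R$, so $\|D_k\|\le\sqrt2R$. Take $W_k$, $A_k$ and $E_k$ as in Lemmas 3.5 and 3.6.

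Let $j\le k<N$. The ball of radius $R_{k+1}$ contains $W_k$, so $\|Y_{k+1}-W_k\|\le\|D_k-W_k\|$. Equivalently, $\|Y_{k+1}\|^2-2\langle Y_{k+1},W_k\rangle\le A_k$. Therefore

$$E_{k+1}\le A_k+2R\|W_{k+1}-W_k\|\le A_k+\frac{6R^2t_k}{\delta\varepsilon}.$$

By Lemma 3.3, (3.5) holds with $s=1/\kappa$. Summing it and using (3.3), we get

$$\frac{N-j+1}\kappa\le\sum_{k=j}^N(E_k-A_k)=E_j-A_N+\sum_{k=j}^{N-1}(E_{k+1}-A_k)\le E_j-A_N+\frac{6R^2\Delta}{\rho\delta\varepsilon}.$$

Finally, $E_j\le R^2+2R/\varepsilon\le3R^2$ and $-A_N\le\|W_N\|^2\le R^2$.

(b) By Lemma 3.3, (2.3) and (3.11),

$$1-\sigma\le\psi(z_{k+1},D_k)-\psi(z_k,D_k)\le Lt_k\|D_k\|^2\le Lt_k(R^2+\varepsilon^{-2}).$$

Sum over $k\le N$ and use (3.3). ∎

For a prescribed accuracy $\varepsilon$, take $R_k\equiv1/\varepsilon$ and $j=1$. The two bounds become

$$N\le\frac{M^2}{(1-\sigma)^2\varepsilon^2}\Big(4+\frac{6\Delta}{\rho\delta\varepsilon}\Big)\qquad\text{and}\qquad N\le\frac{2\Lambda}{\varepsilon^2}. \tag{3.12}$$

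The next choice needs neither $\varepsilon$ nor $\delta$, nor any knowledge of whether $F$ is smooth.

**Corollary 3.10.** *Suppose that Assumption 1 holds and that Algorithm 1 uses Wolfe steps and (3.8) with $R_k=k^{1/3}$.*

*(a) Under Assumption 2, for every $\delta>0$ and every $N\ge(16\kappa)^3$,*

$$\min_{k\le N}\chi_\delta(z_k)\le\max\Big\{2,\ \frac{24\kappa\Delta}{\rho\delta}\Big\}\,N^{-1/3}.$$

*(b) If $F\in C^1$ and $JF$ is $L$-Lipschitz on $\mathcal L$, then for every $N\ge(2\Lambda)^3$,*

$$\min_{k\le N}\|u(z_k)\|\le\sqrt{2\Lambda/N}.$$

*Proof.* In each case let $\varepsilon$ be the minimum in question.

(a) We may assume that $\varepsilon>2N^{-1/3}$. Then $j=\lceil N/2\rceil$ satisfies $R_j\ge1/\varepsilon$ and $N-j+1\ge N/2$. Since $4\kappa N^{2/3}\le N/4$, (3.9) gives $N/4\le6\kappa N^{2/3}\Delta/(\rho\delta\varepsilon)$.

(b) Since $\Lambda N^{2/3}\le N/2$, (3.10) gives $N/2\le\Lambda\varepsilon^{-2}$. ∎

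The order in (b) is the one known for multiobjective steepest descent [10].

We now give a rule that controls the whole sequence. Put $k_1=1$. Given $k_j$, let $k_{j+1}$ be the first $k>k_j$, if there is one, such that $\sum_{i=k_j}^{k-1}\|z_{i+1}-z_i\|>1/j$. Set

$$\beta_k=0\ \text{ if }k\in\{k_1,k_2,\dots\},\qquad\beta_k=\beta_k^{FR}\ \text{ otherwise}. \tag{3.13}$$

**Theorem 3.11.** *Suppose that Assumption 1 holds and that Algorithm 1 uses (3.13) and Wolfe steps. Then $\chi_\delta(z_k)\to0$ for every $\delta>0$, and every accumulation point of $\{z_k\}$ is $Q$-critical. If $F\in C^1$ and $JF$ is uniformly continuous on $\mathcal L$, then $\|u(z_k)\|\to0$.*

*Proof.* By Lemma 2.3(b) and (c), it suffices to prove the first assertion.

Suppose first that there are finitely many restarts. Then the path has finite length, so $\{z_k\}$ converges and Assumption 2 holds. Also $b_k\to\infty$. By Theorem 3.8 the limit is $Q$-critical. It lies in $\mathcal L$, so $\chi_\delta(z_k)=0$ for large $k$.

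Suppose next that there are infinitely many restarts. Then the path has infinite length, since $\sum1/j=\infty$. Assume that $\chi_\delta(z_k)\ge\varepsilon>0$ for infinitely many $k$. Fix such a $k$, with $k_j\le k<k_{j+1}$, so large that

$$\frac1j\le\delta\qquad\text{and}\qquad\frac2\varepsilon\sum_{i\ge k}t_i\le\delta.$$

Let $w$ be the vector that Lemma 2.3(a) provides at $z_k$. We claim that

$$\|z_i-z_k\|\le\delta\quad\text{and}\quad\|D_i-w\|\le\|w\|\qquad\text{for all }i\ge k_j.$$

We use induction on $i$. For $i\le k$, the first inequality follows from the restart rule. For $i>k$, it follows from the choice of $k$, because $D_k,\dots,D_{i-1}$ have norm at most $2/\varepsilon$. Thus $w\in K(z_i)$. Moreover, $Y_{k_j}=0$ and each later $Y_i$ is $0$ or $D_{i-1}$. Hence $\|D_i-w\|\le\|Y_i-w\|\le\|w\|$, which proves the claim.

The claim gives $\sum_{i\ge k}t_i\|D_i\|\le\delta$, contradicting the infinite length of the path. ∎

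**Remark 3.12.** The bounds (3.7) and (3.9) are also available without quadratic subproblems. Keep $Y_k=\theta_kD_{k-1}$ with $\theta_k\in[0,1]$, taking $\theta_k=\min\{1,R_k/\|D_{k-1}\|\}$ for (3.9). Choose one $g_k\in G(z_k)$ with $\langle g_k,D_{k-1}\rangle\ge-\sigma$. Stop if $g_k=0$, and otherwise set

$$D_k=Y_k-\frac{1+\langle g_k,Y_k\rangle}{\|g_k\|^2}\,g_k.$$

Then choose $t_k\ge0$ such that $z_{k+1}=z_k+t_kD_k$ satisfies $F(z_{k+1})\preccurlyeq_QF(z_k)-\rho t_ke$ and $\psi(z_{k+1},D_k)\ge-\sigma$. Either $t_k=0$ works, or Lemma 3.1 with $c=\rho$ supplies $t_k$.

The proofs of (3.7) and (3.9) use only (3.3), the inequality $\|D_k-Y_k\|^2\ge1/\kappa$, and the fact that $D_k$ is the projection of $Y_k$ onto a closed convex set containing $K(z_k)$. All three remain true.

## 4. Lower bound and examples

We first show that the nonsmooth results cannot be improved by another choice of $\beta_k$, even for $n=2$ and $m=1$. The construction chains together narrow valleys of the kind used by Asl and Overton [2] against the gradient method.

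**Theorem 4.1.** *Let $Q=\mathbb R_+$, $e=1$ and $0<\rho<\sigma<1$. Let $\delta,\varepsilon>0$, $M\ge80\varepsilon$ and $\Delta_0\ge20\delta\varepsilon$. There are an $M$-Lipschitz function $f:\mathbb R^2\to\mathbb R$ and a point $z_1$ with $f(z_1)-\inf f\le\Delta_0$ that have the following property. However the $\beta_k\ge0$ are chosen in Algorithm 1, there are Wolfe steps such that:*

*(a) $\chi_\delta(z_k)\ge\varepsilon$ for all $k\le\Delta_0M^2/(1280\,\delta\varepsilon^3)$;*

*(b) if $b_k\le M^2/(16\varepsilon^2)$ for all $k$, then $\chi_\delta(z_k)\ge\varepsilon$ for all $k$, and $\{z_k\}$ converges to a noncritical point.*

*Proof.* We work with (3.2) and allow arbitrary $\theta_k\in[0,1]$. Replacing $f(z)$ by $\delta\varepsilon f(z/\delta)$ multiplies $z_k$, $D_k$ and $t_k$ by $\delta$, $1/\varepsilon$ and $\delta\varepsilon$, respectively, and preserves the Wolfe conditions. So we may assume that $\delta=\varepsilon=1$. Put

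$$H=\frac M2\ge40,\qquad J=\Big\lfloor\frac{\Delta_0}{20}\Big\rfloor,\qquad\gamma=\frac{1-\rho}{1+\rho},\qquad\xi=\frac{1-\gamma}{4H}.$$

*The function.* Let $v_j=(1,0)$ for odd $j$ and $v_j=(0,1)$ for even $j$. Let $c_1=0$ and $c_{j+1}=c_j+8v_j$. For $1\le j\le J$, let $B_j$ be the closed disc of radius $3$ about $c_j$. On $B_j$, use the coordinates $z=c_j+xv_{j+1}+yv_j$ and define

$$f(z)=H|x|-y-20j.$$

For $i\ne j$, the discs $B_i$ and $B_j$ are at least $2|i-j|$ apart. Values of $f$ on them differ by at most $3H+6+20|i-j|\le4H|i-j|$. So $f$ is $2H$-Lipschitz on the union of the discs. Extend it to $\mathbb R^2$ with the same constant, and take the maximum with $-20J-3$. This leaves $f$ unchanged on the discs.

Let $z_1\in B_1$ have coordinates $(\xi,0)$. Then $f(z_1)-\inf f\le20J\le\Delta_0$.

At an iterate inside $B_j$ with $x\ne0$, the gradient in the local coordinates is $(H\operatorname{sgn}x,-1)$. Write $D=(p,q)$ for the current direction. Lemma 3.3 gives

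$$Hp\operatorname{sgn}x=q-1. \tag{4.1}$$

Call an iterate an *entry* to $B_j$ if $x=\xi$, $|y|\le\frac14$ and $0<q\le\frac14$. The point $z_1$ is an entry, with $q=1/(H^2+1)$.

*Short steps.* While $0<q\le\frac12$, take

$$t=\frac{(1+\gamma)H|x|}{1-q}\le4H|x|.$$

By (4.1), this replaces $x$ by $-\gamma x$. It increases $y$ by at most $2H|x|$, so the total increase after an entry is at most $2H\xi/(1-\gamma)=\frac12$. Thus $|x|\le\xi$ and $|y|\le\frac34$ throughout.

The function decreases by $(1-\gamma)H|x|+tq=t(\rho(1-q)+q)\ge\rho t$. The slope along $D$ at the new point is $1-2q\ge0$. So this is a Wolfe step, and the next value of $q$ satisfies

$$0<q^+=\theta q+\frac{1+\theta(1-2q)}{H^2+1}\le\theta q+\frac2{H^2}. \tag{4.2}$$

At least $H^2/8$ short steps therefore follow each entry. The unit disc about each of these iterates lies in the interior of $B_j$, where every subgradient has second coordinate $-1$. Hence $\chi_1\ge1$ at these iterates, even without the restriction to $\mathcal L$ in Definition 2.2.

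*Long steps.* Suppose that $q$ exceeds $\frac12$ for the first time in $B_j$, where $j<J$. Then $q<1$ by (4.2), and $|p|\le1/(2H)$ by (4.1). Take $t=(8+\xi-y)/q\le18$. In the coordinates of $B_{j+1}$, the new point has

$$x^+=\xi,\qquad|y^+|=|x+tp|\le\frac1{4H}+\frac9H\le\frac14.$$

The function decreases by at least $20-\frac34-\frac14-\frac14>t$. In the new coordinates $D=(q,p)$, and the slope along $D$ is $Hq-p>0$. So this is a Wolfe step too. The projection gives

$$q^+=\theta p+\frac{1+\theta(Hq-p)}{H^2+1}=\frac{1+\theta H(q+Hp)}{H^2+1}.$$

By (4.1), $q+Hp$ equals $1$ or $2q-1$, so it lies in $(0,1]$. Hence $0<q^+\le\frac14$, and the new iterate is an entry to $B_{j+1}$.

*Conclusion.* Either the short steps continue forever in some disc, or all $J$ discs are entered. In both cases $\chi_1(z_k)\ge1$ for $k\le JH^2/8$. Since $JH^2/8\ge\Delta_0M^2/1280$, this proves (a). If the short steps in $B_J$ end, any Wolfe steps may follow.

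In $B_1$, (3.4) and (4.2) give $q_k\le2b_k/H^2$ by induction. Under the hypothesis of (b), this is at most $\frac12$, so all steps are short. Then $x_k\to0$, while $y_k$ increases and is bounded. The limit lies in the interior of $B_1$ and is not critical. ∎

**Remark 4.2.**

- In the stated range of $M$ and $\Delta_0$, part (a) matches the first bound in (3.12) up to a factor depending only on $\rho$ and $\sigma$. Taking $\varepsilon^3=\Delta_0M^2/(1280\,\delta N)$ with $N$ large shows that the exponent in Corollary 3.10(a) is optimal for Algorithm 1 with arbitrary Wolfe steps.
- Prescribe $\theta_k\in[0,1]$ and let $\beta_k=\theta_k\beta_k^{FR}$. By Theorem 3.8 and part (b), the convergence conclusions of that theorem hold for all Lipschitz problems satisfying Assumption 1 and all Wolfe steps if and only if $\sup_kb_k=\infty$. A constant damping factor below $1$ violates this condition, and so do periodic restarts.

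The next examples explain why we replaced (1.4).

**Example 4.3.** Let $Q=\mathbb R^2_+$, let $C$ be the canonical basis, and let $e=(1,1)$. Put $z_2=z_1+(1,1)$. For $\lambda>0$, take a smooth $F=(f_1,f_2)$ with $F(z_2)=F(z_1)-2e$ and

$$\nabla f_1(z_1)=\nabla f_2(z_1)=(-1,-1),\qquad\nabla f_1(z_2)=(-\lambda,0),\qquad\nabla f_2(z_2)=(-2\lambda,\lambda).$$

Then $d_1=(1,1)$, and the Armijo step leads to $z_2$. There $u(z_2)=(\lambda,0)$ and $\psi(z_2,d_1)=-\lambda$. Formula (1.4) gives $d_2=(\lambda,\beta_2)$, so

$$\langle\nabla f_2(z_2),d_2\rangle=\lambda(\beta_2-2\lambda).$$

For $\lambda=6$ we have $\beta_2^{FR}=\beta_2^{CD}=18$. For $\lambda=\frac32$ we have $\beta_2^{DY}=\frac92$. In each case $d_2$ is an ascent direction for $f_2$. The cause is that $\ell_2<0$, whereas $\psi(z,\cdot)$ is only positively homogeneous.

**Example 4.4.** Let $m=1$, $f(x,y)=\frac12x^2+y^2$, $z_1=(1,1)$ and $\rho<\sigma=\frac12$. Use (1.4) with $\beta_k^{DY}$, and let each $\alpha_k$ be half the exact step. The slope is halved and $f$ decreases by $\frac34\alpha_k|\psi(z_k,d_k)|$, so these are strong Wolfe steps.

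By (1.3) and (1.4), $\beta_k^{DY}>0$ and $\ell_k=0$ for all $k\ge2$. All iterates therefore lie on the line $z_1+\mathbb R(1,2)$, on which $\|\nabla f\|$ is bounded away from zero. Hence Theorem 3.6 of [21] fails for $\sigma=\frac12$.

**Remark 4.5.** With $\beta_k^{CD}$ and Wolfe steps, (1.4) reads $d_k=\ell_k\big(u(z_k)+\beta_k^{DY}d_{k-1}\big)$ with $\ell_k\ge1-\sigma$. The vector $\beta_k^{DY}d_{k-1}$ is unchanged when $d_{k-1}$ is multiplied by a positive number. So this method has the same admissible iterates as the unmodified DY method. By [18, Example 7.3], it can fail with standard Wolfe steps on a smooth problem with a compact initial level set. Theorem 3.7 excludes such a failure for (3.1).

## 5. Closing Remarks

Replacing the correction (1.4) by the projection (3.1) gives sufficient descent for every nonnegative parameter. Under Assumption 1, the conclusion (1.5) then needs only a uniformly continuous Jacobian and Armijo steps. With Wolfe steps, one truncated FR parameter gives the rate $N^{-1/2}$ for Lipschitz Jacobians and the rate $N^{-1/3}$, in the Goldstein measure, for Lipschitz objectives.

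The bounds count iterations, each with one line search. We have not bounded the cost of finding a Wolfe step, and for general Lipschitz functions no deterministic method has a dimension-free bound on the number of evaluations [13]. The lower bound concerns Algorithm 1 with unfavorable Wolfe steps, so a more selective line search might do better. We have not tested the scheme numerically.
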